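# The Collusion Cost of Exact Progressive-Resolution Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progressive-resolution secure aggregation lets a controller authorize successively finer views of an aggregate after the clients have uploaded once. We study its exact form, in which a release discloses the rounded sum and nothing finer. Secrecy is information-theoretic, and the server may collude with $t$ of the $K$ clients. For a fixed input alphabet, disclosing the whole sum takes $O(\log K)$ bits per model dimension for every $t$. We show that disclosing only its leading bit can take exponentially more. Every one-upload protocol must expand the update by a factor $\Omega(\sqrt t)$, whatever its encoders, setup and release tokens, and however many dimensions it encodes jointly. For sufficiently large $K$ the factor is $\Omega(t/\log t)$. In particular, fully robust non-interactive secure computation of majority needs $\Omega(K^{3/2})$ bits in total. Conversely, $(t+1)^2\operatorname{polylog}K$ bits per dimension suffice for an entire release schedule. The optimal payload is therefore $(\min\{t,\Delta\}+\log K)^{\Theta(1)}$, where $\Delta$ is the coarsest rounding width. The exact exponent remains open.

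## I. Introduction

Secure aggregation (SecAgg) gives a federated-learning server the sum of the client updates while hiding the summands [2]. Even the sum may be more than the server needs. Azimi-Abarghouyi [1] proposed disclosing it progressively: clients upload once, and a controller holding only data-independent material later authorizes finer and finer resolutions. One motivating case is a statistic that only has to be compared with a decision threshold.

The construction of [1], called PSA, splits each update into digits and aggregates each digit layer separately. Its coarse output is a noisy sum of rounded updates. Even without noise, this is not a function of the aggregate. In balanced radix three, the inputs $(1,1,1)$ and $(3,0,0)$ have the same sum but coarse outputs $0$ and $3$. Such a release cannot decide a threshold exactly, and it distinguishes inputs that ordinary SecAgg does not. Each additional PSA release costs about $\frac12\log_2K$ bits per dimension, and the converse in [1] is restricted to layerwise modular interfaces.

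We ask what it costs, over all one-upload protocols, to release the rounded aggregate itself. The governing parameter turns out to be the number of colluding clients, which does not affect the payload of ordinary SecAgg. A coalition can re-encode its own inputs and so move the sum within a window. If that window stops just short of a rounding boundary, the coalition must learn nothing about the distance to the boundary. One more colluder can reveal that distance exactly. The uploads must enforce this sharp transition at every possible distance, and we show that this forces them to be long.

### A. Contributions

1. We prove that every protocol for exact release expands the update by a factor $\Omega(\sqrt t)$, provided the rounding cells are wider than a coalition's reach. The bound allows nonlinear and joint encoding, arbitrarily large setup and tokens, and statistical secrecy error of order $1/t$.
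2. For large $K$ we raise the factor to $\Omega(t/\log t)$. The key step shows that in any secure aggregation protocol a single upload can imitate a large change in the sum, even in the presence of bounded leakage about the setup.
3. We construct a perfectly secure protocol whose payload is quadratic in $t$ and polylogarithmic in $K$. Together with the converse, this determines the optimal payload up to a polynomial.

## II. Related Work

*Secure summation.* For sums over a finite field, the optimal communication rate does not depend on the collusion threshold [3]. Data et al. [4] give entropy bounds for three-party computation. Chen et al. [5] bound each upload below by the information disclosed about the sum. That bound decreases as the release becomes coarser, whereas ours increases. Majority votes can also be aggregated without revealing the tally if clients remain available for a second opening [6].

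*Non-interactive secure computation.* With one release, our secrecy notion is that of non-interactive secure multiparty computation (NIMPC), introduced by Beimel et al. [7]. For symmetric Boolean functions they obtain messages of length $K^{O(t)}$. Benhamouda, Krawczyk and Rabin [8] obtain $K^{O(\log K)}$ for all $t$, and Eriguchi et al. [9] improve these bounds in several regimes. None of these bounds is polylogarithmic in $K$.

Without collusion, the model is that of private simultaneous messages (PSM) [10], [11]. There every symmetric Boolean function has total communication $\widetilde O(K^{3/2})$ [12]. Earlier lower bounds count the functions that a protocol must hide [13] or the subfunctions of a fixed function [14]. Neither count gives a superlinear total for majority. To our knowledge, no polynomial per-party lower bound was known for NIMPC of majority.

*Techniques.* Our converse uses Csirmaz's chain argument for secret sharing [15]. That argument needs a small set of shares realizing many thresholds, which an aggregation protocol does not supply directly. Producing such a set is our main task, and our resampling step is related to the copy technique of Zhang and Yeung [16]. The construction uses shifted one-time tables [17] and Chinese-remainder garbling [18], [19]. Its algebraic component is a form of robust conditional disclosure of secrets [20], from which we also take the idea of separating a coalition's inputs into independent instances.

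## III. Preliminaries

### A. Notation and Entropy Inequalities

Logarithms are in base two, $[a,b]$ is an integer interval, $h_2$ is binary entropy, and $\mathrm{TV}$ is total variation distance. All random variables take finitely many values. If $A'$ is a function of $A$, then

$$
I(A;B\mid C)\ge H(\sigma\mid A',C)-H(\sigma\mid A',B,C)-H(\sigma\mid A,C). \tag{1}
$$

Indeed, $I(\sigma;B\mid A',C)\le I(A;B\mid A',C)+H(\sigma\mid A,C)$, and $I(A;B\mid A',C)\le I(A;B\mid C)$.

We also use continuity of conditional entropy [21]. Suppose that $(A,C)$ and $(\tilde A,\tilde C)$ are within total variation $\epsilon\le1/2$, and that $A,\tilde A$ lie in a set of size at most $2^\ell$. Then

$$
|H(A\mid C)-H(\tilde A\mid\tilde C)|\le\epsilon\ell+h_2(\epsilon). \tag{2}
$$

### B. Private Simultaneous Messages

**Fact 1** ([10], [11]). Let $g(b_1,\ldots,b_J)$ have at most $m$ output bits, each computed by a Boolean formula of size at most $m$. There are jointly distributed strings $\psi_{j,b}$ of length $m^{O(1)}$ such that $(\psi_{1,b_1},\ldots,\psi_{J,b_J})$ determines $g(b_1,\ldots,b_J)$ and has a law depending only on that value.

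## IV. Exact Progressive Release

### A. Setting

Client $k\in[1,K]$ holds a quantized update $\mathbf x_k\in[0,w]^d$, with $q=w+1\ge2$ levels per coordinate. For a set $H$ of clients write $\mathbf S_H=\sum_{k\in H}\mathbf x_k$, and let $\mathbf S$ be the sum over all clients.

A schedule consists of integer widths $\Delta=\Delta_1>\cdots>\Delta_R\ge1$, each dividing its predecessor. Release $r$ discloses

$$
f_r(\mathbf S)=\lfloor\mathbf S/\Delta_r\rfloor
$$

coordinatewise. We put $f_0\equiv0$.

A setup independent of the data gives a key $W_k$ to each client and a state $W_0$ to the controller. These may be correlated arbitrarily and include all local randomness. Client $k$ uploads

$$
M_k=\mathrm{Enc}_k(\mathbf x_k,W_k)\in\{0,1\}^{\beta}.
$$

The controller authorizes release $r$ by sending a token $\Theta_r$, a function of $W_0$. The payload per dimension is $\mathcal R=\beta/d$. Keys and tokens are not charged.

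### B. Threat Model and Scope

Parties are honest but curious. A coalition $T$ of clients gives its keys $W_T$ to the server.

**Definition 1 (Exact release).** A protocol is a *$t$-robust exact release* if it has the following properties.

- **(C) Correctness.** The uploads and $\Theta_1,\ldots,\Theta_r$ determine $f_r(\mathbf S)$.
- **(S) Resolution secrecy.** For $|T|\le t$ and $0\le r\le R$, the law of $(W_T,M_{T^c},\Theta_1,\ldots,\Theta_r)$ depends on the inputs only through the residual map
$$
\mathbf y\longmapsto f_r(\mathbf S_{T^c}+\mathbf y),\qquad \mathbf y\in[0,|T|w]^d .
$$
- **(A) Aggregation secrecy.** For every $T$, the law of $(W_0,W_T,M_{T^c})$ depends on the inputs only through $\mathbf S_{T^c}$.

The residual map cannot be hidden, because the coalition can run the decoder with any inputs of its own. Property (A) is the guarantee of ordinary additive masking. It says that losing the controller, or more than $t$ clients, exposes at most the honest sum.

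### C. Window Locks

The protocol gives the server a key indexed by a masked sum. The difficulty is to limit which other keys a coalition obtains. Labels that are affine in the input fail, since two of them determine all the others. The next lemma confines a coalition to the sums that it can actually produce.

**Lemma 1 (Window lock).** Let $N\ge2$, and let $\mathbb F$ be a finite field with $KN$ dividing $|\mathbb F|-1$. There are jointly distributed keys $\kappa_c\in\mathbb F$ and labels $\lambda_k(z)\in\mathbb F^{N(N-1)/2}$, indexed by $c,z\in\mathbb Z_N$ and $k\in[1,K]$, with the following properties.

(a) For every $z\in\mathbb Z_N^K$, the vector $z$ and the labels $\lambda_k(z_k)$ determine $\kappa_{z_1+\cdots+z_K}$.

(b) Fix $y\in\mathbb Z_N^K$ and integers $l_k\ge0$. The keys indexed outside the window $\sum_ky_k+[0,\sum_kl_k]$ are jointly uniform. They are independent of the collection consisting of all other keys and all labels $\lambda_k(y_k+j)$, $0\le j\le l_k$.

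*Proof.* Appendix A. ∎

### D. Client Encoding and Sealed Release

Coordinates use independent copies of the protocol, so we describe $d=1$. Put

$$
\tau=\min\{tw,\Delta\},
$$

and let $n_0$ be the least power of two exceeding $\tau$. Let $p_1,\ldots,p_J$ be the shortest initial list of odd primes whose product exceeds $Kw$. Set $N_j=n_0p_j$ and $N=n_0\prod_jp_j$. By Linnik's theorem there is a prime field $\mathbb F$ with $KN$ dividing $|\mathbb F|-1$ and $\log|\mathbb F|=O(\log(Kq))$.

Let $g_r$ map the residues modulo $p_1,\ldots,p_J$ of an integer $0\le s<\prod_jp_j$ to $f_r(s)$. Chinese remaindering and division have nonuniform circuits of logarithmic depth [22], so $g_r$ has formulas of size $\operatorname{polylog}(Kq)$. Fact 1 gives PSM strings for it, which we embed in $\mathbb F^\ell$ with $\ell=\operatorname{polylog}(Kq)$.

*1) Setup.* Draw the following independently:

- uniform pads $\pi_k\in\mathbb Z_N$, with sum $\pi$;
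- for each $(r,j)$, $\ell$ window locks of modulus $N_j$, whose keys form vectors $\kappa^{r,j}_c\in\mathbb F^\ell$;
- for each $r$ and each $a\in\mathbb Z_{n_0}$, a copy $\psi^{r,a}$ of the PSM strings for $g_r$.

Client $k$ receives $\pi_k$ and its labels at $\pi_k+x$, for $x\in[0,w]$, in every lock. Indices are reduced modulo the lock's modulus.

*2) Upload.* Client $k$ sends $z_k=x_k+\pi_k\bmod N$ and its labels at $z_k$.

*3) Release.* The controller stores the tokens

$$
\Theta_r=\Bigl(\kappa^{r,j}_c+\psi^{\,r,\;c\bmod n_0}_{\,j,\;(c-\pi)\bmod p_j}\Bigr)_{j\in[1,J],\;c\in\mathbb Z_{N_j}}. \tag{3}
$$

The server recovers the keys at $c=\sum_kz_k$, decrypts those entries and decodes the PSM strings.

**Theorem 1 (Achievable payload).** For every schedule and every $t$, this protocol is a $t$-robust exact release with

$$
\mathcal R\le(\tau+1)^2\operatorname{polylog}(Kq).
$$

The same bound holds for the total token length per dimension.

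*Proof.* Appendix B. ∎

## V. Communication Accounting

### A. Converse for Arbitrary One-Upload Protocols

Assume throughout this section that $\Delta\le(Kw+1)/2$. Define

$$
\nu=\min\Bigl\{t,\ \Bigl\lfloor\frac{\Delta-1}{w}\Bigr\rfloor-1\Bigr\},\qquad \eta=d\log q .
$$

Thus $\nu$ is the collusion threshold, capped by the number of client ranges that fit in a rounding cell, and $\eta$ is the length of one update.

**Theorem 2 (Collusion converse).** Let $\nu\ge2$.

(a) Every protocol satisfying (C) and (S) for the first release has

$$
\mathcal R\ge\frac{\lfloor\sqrt\nu\rfloor-1}{2}\,\log q .
$$

(b) If it also satisfies (A), and $K\ge2^{18}\nu^3\lceil\eta\rceil\log\nu$, then

$$
\mathcal R\ge\frac{\nu-1}{8\log\nu}\,\log q .
$$

*Proof.* Appendices C and D, using the lemmas of Section V-B. ∎

**Corollary 1 (Optimal payload).** Fix $q$, and let the schedule end with $\Delta_R=1$. With $m=\min\{t,\Delta\}$, the least payload $\mathcal R^\star$ of a $t$-robust exact release satisfies

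$$
\Omega(\sqrt m+\log K)\le\mathcal R^\star\le(m+1)^2\operatorname{polylog}K,
$$

uniformly in $d$. Hence $\mathcal R^\star=(m+\log K)^{\Theta(1)}$.

*Proof.* Apply Theorems 1 and 2(a), using $\nu\ge m/w-2$. For the logarithmic term, Lemma 3 below shows that $W_0$ and all but one of the uploads have a law independent of the inputs. Given any possible value of these, the remaining upload must distinguish all $(Kw+1)^d$ sums, as in [5]. ∎

**Corollary 2 (Majority).** For odd $K$ and $1\le t\le K$, every perfectly $t$-robust NIMPC protocol for the majority of $K$ bits has total communication $\Omega(K\sqrt t)$. Full robustness requires $\Omega(K^{3/2})$ bits.

*Proof.* Take $w=d=R=1$ and $\Delta=(K+1)/2$, so that $\nu\ge(t-3)/2$. If $\nu<4$, the claim follows because every party must send a bit. Otherwise put $n=\lfloor\sqrt\nu\rfloor-1$. Appendix C uses the upload lengths of only $n+1$ clients, which can be chosen freely. Hence all but $n$ clients send at least $n/2$ bits. ∎

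### B. Structure of the Uploads

We first locate a threshold secret-sharing scheme inside an arbitrary protocol. Let $\theta$ be the largest multiple of $\Delta$ not exceeding $(Kw+1)/2$. Then $\theta\ge Kw/4$.

Divide the clients into one *carrier*, one *probe*, some *helpers*, and the remaining *ballast*. The carrier's input $\sigma$ is uniform on $[0,w]^d$, so $H(\sigma)=\eta$. For helper $i$, let

$$
B_i=\mathrm{Enc}_i(w\mathbf 1,W_i)
$$

be its upload for the largest input. The *base view* consists of $\Theta_1$, the probe's key, the carrier's upload, the helpers' uploads for input $\mathbf 0$, and the ballast uploads.

An execution has *deficit* $s$ if the ballast inputs are independent of the setup and $\sigma$, and sum to $a_s\mathbf 1$, where

$$
a_s=\theta-1-(s+1)w .
$$

For $1\le s\le\nu$, the definitions give

$$
0\le\theta-\Delta\le a_s\le(K/2-2)w,\qquad \nu\le K/2. \tag{4}
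$$

**Lemma 2 (Threshold structure).** Consider an execution with deficit $s\in[1,\nu]$. The base view together with any $s$ of the $B_i$ determines $\sigma$. Together with any $s-1$ of them, it is independent of $\sigma$.

*Proof.* Decode using the $s$ given uploads, input $\mathbf 0$ for the other helpers, and input $y\mathbf 1$ for the probe. Coordinate $c$ of the sum is $\theta-1-w+\sigma_c+y$. The first release shows whether this is at least $\theta$, which happens for exactly $\sigma_c$ values of $y\in[0,w]$.

For the second claim, let $T$ consist of the probe and the $s-1$ helpers. Every argument of $f_1$ in the residual map has its coordinates in $[a_s,\theta-1]$. By (4), this interval lies in one rounding cell. The residual map is therefore the same for every $\sigma$, and (S) applies. ∎

Next, the deficit becomes invisible when a single upload is withheld.

**Lemma 3 (One missing upload).** Let $k\notin T$. Take $V=(W_T,\Theta_1)$ if (S) holds and $|T|\le t$, or $V=(W_0,W_T)$ if (A) holds. Then the law of $(V,M_{T^c\setminus\{k\}})$ does not depend on the inputs.

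*Proof.* This law does not involve $\mathbf x_k$. To change another honest input from $\mathbf x$ to $\mathbf x'$, set $\mathbf x_k=\mathbf x'$ and swap the two inputs. The honest sum is unchanged, and so is the law. Repeat for each input. ∎

Lemma 3 lets one upload imitate any change in the sum. For Theorem 2(b) we need several such changes that can be combined freely. An imitation already produced may leak information about the setup, so we need a version of the lemma that tolerates leakage. An input of *weight* $u$ assigns $w\mathbf 1$ to $u$ clients and $\mathbf 0$ to the others.

**Lemma 4 (One missing upload under leakage).** Assume (A). Let $H$ be a set of $g$ clients, with $g$ even, and let $1\le\mu\le g/4$ be an integer. Let $V$ be computed from $(W_0,W_{H^c})$ and randomness independent of the setup. Let $L$ take at most $2^\ell$ values and be arbitrarily correlated with $V$ and the setup.

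For $k\in H$, let $Q_{k,u}$ be the law of $(V,L,M_{H\setminus\{k\}})$ when $H\setminus\{k\}$ receives a fresh uniform input of weight $u$. Then some $k\in H$ satisfies

$$
\mathrm{TV}(Q_{k,g/2},Q_{k,g/2+\mu})\le\mu\sqrt{\frac{2(\ell+\log(g+1))}{g}} .
$$

*Proof.* Fix $g/2\le u<g/2+\mu$. Give $H$ a fresh uniform input of weight $u+1$, with indicator vector $X$, and put $p=(u+1)/g$. Then $1/2\le p\le3/4$.

By (A), $X$ is independent of $(V,M_H)$. Hence $O=(V,L,M_H)$ satisfies $I(X;O)\le\ell$. Subadditivity of entropy and $\binom g{u+1}\ge2^{gh_2(p)}/(g+1)$ give

$$
\sum_{k\in H}I(X_k;O)\le gh_2(p)-H(X\mid O)\le\ell+\log(g+1).
$$

The law of $(V,L,M_{H\setminus\{k\}})$ is $Q_{k,u}$ given $X_k=1$, and $Q_{k,u+1}$ given $X_k=0$. If $\delta_{k,u}$ is the distance between these laws, Pinsker's inequality gives

$$
I(X_k;O)\ge\frac{2p(1-p)}{\ln2}\,\delta_{k,u}^2\ge\frac12\delta_{k,u}^2 .
$$

The average of $\delta_{k,u}$ over $k$ is therefore at most $\sqrt{2(\ell+\log(g+1))/g}$. Sum over the $\mu$ values of $u$, choose the best $k$, and apply the triangle inequality. ∎

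## VI. Discussion and Limitations

The bounds do not determine the exponent of $t$. In the range of Theorem 2(b), it lies between one and two, up to logarithmic factors. That range depends on $d$. For arbitrarily large $d$ at fixed $K$, we prove only the square-root bound. The construction is also polynomial in $q$, whereas the converse is linear in $\log q$.

The construction assumes a trusted setup, a fixed participant set and passive corruption. Its polylogarithmic factor is not optimized, and we do not claim that it is practical. These favorable assumptions only strengthen the converse.

The converse relies on exact rounding, information-theoretic secrecy and tokens that do not depend on the uploads. It does not cover computational security or further interaction. Nor does it cover noisy releases such as those of PSA, whose smaller payload is consistent with our results.

## VII. Conclusion

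Withholding the fine digits of an aggregate can cost exponentially more communication than disclosing them. For exact progressive release, the payload is polynomial in the effective number of colluders and only polylogarithmic in the number of clients. The polynomial dependence is necessary for every one-upload protocol. A design that needs logarithmic payload against large coalitions must therefore relax exactness, use computational assumptions or allow interaction.

## Appendix A: Proof of Lemma 1

Put $D=N-1$. Choose $\zeta\in\mathbb F^*$ of order $N$, and choose $\alpha_1,\ldots,\alpha_K\in\mathbb F^*$ in distinct cosets of $\langle\zeta\rangle$. For $z\in\mathbb Z_N^K$ write $|z|=\sum_kz_k$. For $0\le i\le D$ define

$$
P_i^z(u)=\prod_{k=1}^K\prod_{l=0}^{i-1}\Bigl(1-\frac{u}{\alpha_k\zeta^{z_k-l}}\Bigr)=\prod_{l=0}^{i-1}P_1^z(\zeta^lu).
$$

This polynomial has degree $iK$ and simple roots. Its leading coefficient is $\gamma_i\zeta^{-i|z|}$, where $\gamma_i\ne0$ does not depend on $z$.

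There is a power series $E_z$ with $E_z(0)=1$ such that

$$
P_i^z(u)\,E_z(\zeta^iu)\equiv E_z(u)\pmod{u^D},\qquad 0\le i\le D. \tag{5}
$$

For $i=1$, solve for the coefficients successively. The coefficient of $u^m$ is determined because $\zeta^m\ne1$ for $1\le m<D$. Iteration gives (5) for all $i$.

*Construction.* Let $\mathcal G$ be the vector space of tuples $G=(G_0,\ldots,G_D)$ of Laurent polynomials

$$
G_i(u)=\sum_{m=1-D}^{iK}g_{i,m}u^m
$$

that satisfy

$$
\sum_{i=0}^DG_i(u)\,\phi(\zeta^iu)\in u\mathbb F[[u]]\quad\text{for every }\phi\in\mathbb F[[u]]. \tag{6}
$$

Draw $G$ uniformly from $\mathcal G$, and set

$$
\kappa_c=\sum_{i=0}^D\frac{g_{i,iK}}{\gamma_i}\,\zeta^{ic},\qquad
\lambda_k(z)=\bigl(G_i(\alpha_k\zeta^{z-l})\bigr)_{0\le l<i\le D}.
$$

*Part (a).* Consider the rational function $\Phi=\sum_iG_i/P_i^z$. It is finite at infinity, with $\Phi(\infty)=\kappa_{|z|}$. Each $G_i$ lies in $u^{1-D}\mathbb F[u]$, so (5) gives

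$$
\Phi(u)-E_z(u)^{-1}\sum_iG_i(u)E_z(\zeta^iu)\in u\mathbb F[[u]].
$$

By (6), $\Phi$ is regular at zero and $\Phi(0)=0$.

Its remaining possible poles are simple and lie at the points $\xi_{k,l}=\alpha_k\zeta^{z_k-l}$. Evaluating its partial-fraction expansion at zero gives

$$
\kappa_{|z|}=\sum_{k=1}^K\ \sum_{0\le l<i\le D}\frac{G_i(\xi_{k,l})}{\xi_{k,l}\,(P_i^z)'(\xi_{k,l})}.
$$

The numerators are entries of the labels, and the denominators depend only on $z$.

*Part (b).* Put $\omega=\sum_kl_k$. If the window is all of $\mathbb Z_N$, there is nothing to prove, so assume $\omega+1\le D$. Keys and labels are linear in $G$. It therefore suffices to find an element of $\mathcal G$ whose listed labels and in-window keys vanish and whose other keys have arbitrary prescribed values.

By interpolation, choose $C(v)=\sum_{i=0}^Dc_iv^i$ so that $C(\zeta^{c-|y|})$ is the desired key at $c$. In particular, $C(\zeta^m)=0$ for $0\le m\le\omega$. Define

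$$
G_i(u)=c_i\,P_i^y(u)\,\Omega(u),\qquad
\Omega(u)=\prod_{k=1}^K\prod_{j=1}^{l_k}\Bigl(1-\frac{\alpha_k\zeta^{y_k+j}}u\Bigr).
$$

The exponents of $G_i$ lie between $-\omega\ge1-D$ and $iK$. Its coefficient of $u^{iK}$ is $c_i\gamma_i\zeta^{-i|y|}$, so the keys are as desired.

The listed labels evaluate $G_i$ at points $\alpha_k\zeta^{y_k+j}$ with $-i<j\le l_k$. Such a point is a root of $P_i^y$ if $j\le0$, and a root of $\Omega$ otherwise. Hence these labels vanish.

It remains to check (6). Write $\phi/E_y=\sum_mb_mu^m$. By (5),

$$
\sum_ic_iP_i^y(u)\phi(\zeta^iu)\equiv E_y(u)\sum_mb_mC(\zeta^m)u^m\pmod{u^D}.
$$

The right side is divisible by $u^{\omega+1}$. Since $\omega+1\le D$, so is the left side. Multiplying by $\Omega\in u^{-\omega}\mathbb F[u]$ proves (6). ∎

## Appendix B: Proof of Theorem 1

*Correctness.* We have $\sum_kz_k=S+\pi$ modulo $N$. By Lemma 1(a), the server decrypts the entries of (3) at this index. They belong to a single PSM copy and encode the residues of $S$, so they determine $f_r(S)$.

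*Aggregation secrecy.* Condition on the locks, the PSM strings, $\pi$ and $(\pi_k)_{k\in T}$. These are independent of the inputs and determine $(W_0,W_T)$. The honest values $z_k$ are then uniform subject to having sum $S_{T^c}+\pi-\sum_{k\in T}\pi_k$, and they determine the honest uploads. This proves (A).

*Resolution secrecy.* Put $y_k=\pi_k$ for $k\in T$ and $y_k=z_k$ otherwise. For any fixed inputs, $y$ is uniform on $\mathbb Z_N^K$ and independent of the locks and PSM strings. This proves (S) for $r=0$.

Let $r\ge1$, and suppose first that $|T|w\le\tau$. Condition on $y$ and apply Lemma 1(b), with $l_k=w$ on $T$ and $l_k=0$ elsewhere. All token entries outside the window $|y|+[0,|T|w]$ are uniform and independent of the rest of the view. The joint law of the observed labels and in-window keys does not involve the inputs.

Since $|y|=S_{T^c}+\pi$, the entries of $\Theta_{r'}$ at index $|y|+u$ encrypt a PSM encoding of the residues of $S_{T^c}+u$. This encoding comes from copy $(|y|+u)\bmod n_0$. Because $|T|w<n_0$, different values of $u$ use independent copies. By Fact 1, the joint law of the encodings depends only on the values $f_{r'}(S_{T^c}+u)$ for $r'\le r$. The widths are nested, so the residual map of $f_r$ determines these values.

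If instead $|T|\le t$ and $|T|w>\tau$, then $|T|w>\Delta$. The residual map now contains a jump, whose position and value determine $S_{T^c}$. In this case (S) follows from (A).

*Payload.* An upload has at most

$$
\lceil\log N\rceil+R\,\ell\,\lceil\log|\mathbb F|\rceil\sum_jN_j^2
$$

bits, and the tokens are shorter. Here $N_j\le2(\tau+1)p_j$. The quantities $J$, $p_J$, $\ell$ and $\log N$ are polylogarithmic in $Kq$. Releases with $\Delta_r>Kw$ are constant and can be omitted, leaving $R=O(\log(Kq))$. ∎

## Appendix C: Proof of Theorem 2(a)

Put $n=\lfloor\sqrt\nu\rfloor-1$, and assume $n\ge1$. Then $n^2+n+1\le\nu$. Take $n^2+n$ helpers, and let

$$
U=(B_{n^2+1},\ldots,B_{n^2+n}).
$$

Choose one ballast client, the *leader*, with input $\mathbf 0$ and upload $Y$. Let $Z$ be the base view without $Y$, and put $Z_i=(Z,B_1,\ldots,B_i)$.

At least $K/2-2$ other ballast clients remain. By (4), for each $e\in[1,n]$ we can give them inputs producing deficit $en$. Call this experiment $e$. Apply Lemma 3 to the coalition consisting of the probe and all helpers, which has size at most $t$. It shows that the law of $(Z_{n^2},U)$ is the same in every experiment.

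Fix $e$ and an index $i$ with $(e-1)n<i\le en$. Let $U'$ consist of the first $en-i$ entries of $U$. In experiment $e$, Lemma 2 gives three facts:

- $(Z_{i-1},Y,U')$ contains $en-1$ of the uploads $B_j$ and is independent of $\sigma$;
- $(Z_i,Y,U')$ contains $en$ of them and determines $\sigma$;
- $(Z_{i-1},Y,U)$ contains at least $en$ of them and determines $\sigma$.

Inequality (1) therefore yields $I(U,Y;B_i\mid Z_{i-1})\ge\eta$. Sum over these $n$ indices and remove $Y$, whose entropy is at most $\beta$. We obtain

$$
H(U\mid Z_{(e-1)n})-H(U\mid Z_{en})\ge n\eta-\beta. \tag{7}
$$

Both entropies in (7) can be evaluated under the common law. Summing over $e$ telescopes:

$$
n\beta\ge H(U)\ge n^2\eta-n\beta .
$$

Hence $\beta\ge n\eta/2$. ∎

**Remark 1 (Statistical secrecy).** Suppose that (S) holds only up to total variation $\epsilon\le1/(16\nu)$. By (2), each application of (1) still gives at least $0.6\eta$.

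Choose consecutive experiments to differ in $n$ ballast inputs. By the proof of Lemma 3, their laws of $(Z_{n^2},U)$ are within distance $n\epsilon$. By (2), each change of experiment in the telescoping sum costs at most $n^2\epsilon\beta+1\le17\beta/16$. Thus $(2+17/16)n\beta\ge0.6n^2\eta$, which gives $\beta\ge n\eta/6$.

## Appendix D: Proof of Theorem 2(b)

Put $n=\lfloor\log\nu\rfloor$ and $m=2^n$. Since $m-1\ge(\nu-1)/2$, it suffices to prove

$$
2n\beta\ge(m-1)\eta/2. \tag{8}
$$

We may assume $n\beta<m\eta/4$, since otherwise (8) is immediate. We will construct $2n$ strings of upload length whose combinations imitate every deficit in $[1,m]$.

*1) Roles.* Take $m$ helpers. Within the ballast choose disjoint groups $H_1,\ldots,H_n$, each of size

$$
g=2^{16}m^3\lceil\eta\rceil .
$$

The hypothesis gives $K\ge4ng$, so at least $K/2$ ballast clients lie outside the groups. Give those clients fixed inputs with sum $(a_m-ngw/2)\mathbf 1$. This is possible because

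$$
0\le(K/4-m-2-ng/2)w\le a_m-ngw/2\le Kw/2 .
$$

If group $j$ has weight $g/2+e_j2^{j-1}$, where $e\in\{0,1\}^n$, the deficit is

$$
s(e)=m-\sum_{j=1}^ne_j2^{j-1}.
$$

Each deficit in $[1,m]$ occurs for exactly one $e$.

*2) Two strings for each group.* Sample the setup. For $j=1,\ldots,n$ in turn, we generate genuine uploads for $H_j$ and one additional string $Y_j^1$.

Let $V_j$ consist of $W_0$, the keys outside $H_1\cup\cdots\cup H_j$, and the genuine uploads of the earlier groups. Let $L_j=(Y_1^1,\ldots,Y_{j-1}^1)$, which has fewer than $m\eta/4$ bits. Apply Lemma 4 to $(H_j,V_j,L_j)$ with $\mu=2^{j-1}$. Since $\log(g+1)\le10m\lceil\eta\rceil$, it gives a leader $k_j\in H_j$ for which the distance in that lemma is at most

$$
2^{j-1}\sqrt{\frac{20.5\,m\lceil\eta\rceil}{g}}\le\frac{2^{j-1}}{50m}=:\epsilon_j .
$$

Give $k_j$ the input $\mathbf 0$, and give the rest of $H_j$ a fresh uniform input of weight $g/2$. Generate their uploads, and call the leader's upload $Y_j^0$.

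Now consider the alternative experiment in which the rest of $H_j$ has weight $g/2+2^{j-1}$. Draw $Y_j^1$ from that experiment's conditional law of the leader's upload, given the realized value of $(V_j,L_j,M_{H_j\setminus\{k_j\}})$. Choose it arbitrarily where that conditional law is undefined. For either value of $e_j$, the tuple

$$
\bigl(V_j,\ L_j,\ M_{H_j\setminus\{k_j\}},\ Y_j^{e_j}\bigr) \tag{9}
$$

is then within distance $\epsilon_j$ of the tuple obtained by genuinely encoding a fresh input of weight $g/2+e_j2^{j-1}$.

*3) Every combination is nearly genuine.* Fix $e\in\{0,1\}^n$. Let $\Gamma_j$ consist of $W_0$, the keys outside the first $j$ groups, and the uploads of those groups, with $Y_i^{e_i}$ used for leader $k_i$. We claim that $\Gamma_j$ is within distance $\epsilon_1+\cdots+\epsilon_j$ of its counterpart in a genuine execution with the weights specified by $e$.

This is trivial for $j=0$. For the inductive step, $\Gamma_j$ is a function of (9). At a cost of $\epsilon_j$ in distance, we may replace the uploads of $H_j$ by genuine encodings of a fresh input of the specified weight. The resulting variable is obtained from $\Gamma_{j-1}$ by encoding that input with the keys of $H_j$ and then discarding those keys. The same operation links the two genuine counterparts, and it cannot increase total variation. This proves the claim.

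Finally, draw $\sigma$ independently and generate the remaining uploads. Let $Z$ be the base view without the $n$ leaders' uploads, and put $Z_i=(Z,B_1,\ldots,B_i)$. Write

$$
A=(Y_j^0,Y_j^1)_{j\le n},\qquad A_{s(e)}=(Y_j^{e_j})_{j\le n}.
$$

Since $\sum_j\epsilon_j\le1/50$, for every $s\in[1,m]$ the tuple $(\sigma,Z_m,A_s)$ is within distance $1/50$ of a genuine execution with deficit $s$.

*4) The chain.* Put $\delta=1/50+h_2(1/50)<1/6$. For $2\le i\le m$, Lemma 2, inequality (2) and $\eta\ge1$ give

$$
\begin{aligned}
H(\sigma\mid A_i,Z_{i-1})&\ge(1-\delta)\eta,\\
H(\sigma\mid A_i,Z_i)&\le\delta\eta,\\
H(\sigma\mid A,Z_{i-1})\le H(\sigma\mid A_{i-1},Z_{i-1})&\le\delta\eta .
\end{aligned}
$$

By (1), $I(A;B_i\mid Z_{i-1})\ge\eta/2$. The chain rule now gives

$$
2n\beta\ge H(A)\ge\sum_{i=2}^mI(A;B_i\mid Z_{i-1})\ge\frac{(m-1)\eta}2,
$$

which is (8). ∎

## References

[1] S. M. Azimi-Abarghouyi, "Progressive-resolution secure aggregation for federated learning," arXiv:2610.00695, 2026.

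[2] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[4] D. Data, V. M. Prabhakaran, and M. M. Prabhakaran, "Communication and randomness lower bounds for secure computation," arXiv:1512.07735, 2015.

[5] W.-N. Chen, A. Özgür, G. Cormode, and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," arXiv:2211.10041, 2022.

[6] H.-G. Joo, S. Hong, and D.-J. Shin, "TierSecAgg: Tier-stratified secure aggregation for signSGD-based hierarchical federated learning in IoT edge–cloud systems," arXiv:2607.20890, 2026.

[7] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, and A. Paskin-Cherniavsky, "Non-interactive secure multiparty computation," in *Proc. CRYPTO*, 2014.

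[8] F. Benhamouda, H. Krawczyk, and T. Rabin, "Robust non-interactive multiparty computation against constant-size collusion," in *Proc. CRYPTO*, 2017.

[9] R. Eriguchi, K. Ohara, S. Yamada, and K. Nuida, "Non-interactive secure multiparty computation for symmetric functions, revisited: More efficient constructions and extensions," in *Proc. CRYPTO*, 2021.

[10] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," in *Proc. STOC*, 1994.

[11] Y. Ishai and E. Kushilevitz, "Private simultaneous messages protocols with applications," in *Proc. ISTCS*, 1997.

[12] M. Ball, P. Crawford-Kahrl, V. Podolskii, and M. Prior, "On the complexity of symmetric Boolean functions in multiparty private simultaneous messages," arXiv:2610.21216, 2026.

[13] M. Yoshida and S. Obana, "On the (in)efficiency of non-interactive secure multiparty computation," *Des. Codes Cryptogr.*, 2018.

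[14] M. Ball, J. Holmgren, Y. Ishai, T. Liu, and T. Malkin, "On the complexity of decomposable randomized encodings, or: How friendly can a garbling-friendly PRF be?" in *Proc. ITCS*, 2020.

[15] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, 1997.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, 1998.

[17] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," in *Proc. TCC*, 2013.

[18] B. Applebaum, Y. Ishai, and E. Kushilevitz, "How to garble arithmetic circuits," in *Proc. FOCS*, 2011.

[19] M. Ball, T. Malkin, and M. Rosulek, "Garbling gadgets for Boolean and arithmetic circuits," in *Proc. ACM CCS*, 2016.

[20] B. Applebaum, A. Beimel, O. Nir, and N. Peter, "Better secret sharing via robust conditional disclosure of secrets," in *Proc. STOC*, 2020.

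[21] M. A. Alhejji and G. Smith, "A tight uniform continuity bound for equivocation," in *Proc. IEEE ISIT*, 2020.

[22] P. W. Beame, S. A. Cook, and H. J. Hoover, "Log depth circuits for division and related problems," *SIAM J. Comput.*, 1986.
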